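# THE CRITICAL GROWTH EXPONENT FOR CONSISTENT ESTIMATION IN AN ERRORS-IN-VARIABLES LINEAR REGRESSION MODEL WITH I.I.D. ERROR COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shklyar proved that, for errors with moments of order $2r$, $1\le r\le2$, the total least squares estimator is consistent if the least eigenvalue of the design Gram matrix grows faster than $m^{1/r}$. We determine how far this exponent can be lowered when each error vector is a known linear image of more than $d$ i.i.d. components, where $d$ is the number of responses. The law of the components is unknown; it is centered if $r\ge1$ and symmetric if $0<r<1$. The answer depends on the spark $k$ of a matrix built from the parameter. If $k\ge2$, the best exponent over all estimators is $\max\{1/2,\,1/(kr)\}$. The upper and lower bounds differ by a power of $\log m$, and the condition number of the design is unrestricted. Almost every parameter has $k=d+1$. For such parameters, a finite variance gives the exponent $1/2$ in place of $1$. An example shows that total least squares does not share this improvement.

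*Key words and phrases.* Errors in variables, total least squares, heavy tails, lower bound, empirical characteristic function, spark.

## 1. Introduction

We study the functional errors-in-variables model

$$b_i=a_i^0X_0+\tilde b_i,\qquad a_i=a_i^0+\tilde a_i,\qquad i=1,\dots,m. \tag{1}$$

The *design* $a_1^0,a_2^0,\ldots\in\mathbb R^{1\times n}$ is an unknown nonrandom sequence. The matrix $X_0\in\mathbb R^{n\times d}$ has to be recovered from the pairs $(a_i,b_i)$. Let $A_0$ have rows $a_1^0,\dots,a_m^0$, and put $\lambda_m=\lambda_{\min}(A_0^\top A_0)$.

Consistency of the total least squares (TLS) estimator was proved by Gleser [8], Gallo [7], and Kukush and Van Huffel [13]. Shklyar [16, 17] removed the restrictions on $\lambda_{\max}(A_0^\top A_0)$ imposed there. For errors with bounded moments of order $2r$, $1\le r\le2$, his only condition on the design is $\lambda_m/m^{1/r}\to\infty$. The exponent thus rises from $1/2$ under four moments to $1$ under two.

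We ask whether this loss is unavoidable in the basic setting of orthogonal regression, where all entries of the error matrix are i.i.d. We also allow a known linear transformation of such errors. In the basic setting, let $k$ be the least number of linearly dependent rows of $\binom{X_0}{-I_d}$. We prove that, if $k\ge2$, the best possible exponent is

$$\gamma=\max\Big\{\frac12,\ \frac1{kr}\Big\}. \tag{2}$$

This holds for centered errors if $r\ge1$, and for symmetric errors if $0<r<1$. In particular:

* Throughout the range $1\le r\le2$ of [16], the exponent $1/r$ can be replaced by $1/2$ whenever $X_0$ has no zero row.
* For almost every $X_0$ and symmetric errors, the Gaussian exponent $1/2$ is attainable exactly when $2r\ge4/(d+1)$. With four or more responses, this covers Cauchy errors.

We also prove two limitations, both for $1\le r<2$. The TLS estimator itself still requires the exponent $1/r$. Moreover, if $n\ge2$ and zero rows of $X_0$ are allowed, every estimator requires it.

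Section 2 introduces the assumptions and a new estimator. Earlier results are discussed in Section 3. The theorems are stated and proved in Section 4, apart from two lemmas, which are deferred to Section 5.

## 2. The model and the new estimator

### 2.1. Model

Put $p=n+d$, $c_i=(a_i,b_i)$, $c_i^0=(a_i^0,a_i^0X_0)$, and $\tilde c_i=c_i-c_i^0$. These are the rows of the $m\times p$ matrices $C$, $C_0$, and $\widetilde C$. Write $X_{\rm ext}=\binom{X}{-I_d}$, and let $V$ be the column space of $X^0_{\rm ext}=\binom{X_0}{-I_d}$. Then $c_i^0v=0$ for all $v\in V$.

For a given $r>0$, our assumptions on the errors are as follows.

**(E.1)** $\tilde c_i=\xi_i\Gamma$, where $\Gamma$ is a known $q\times p$ matrix of rank $q>d$. The entries $\xi_{ij}$, $i\ge1$, $1\le j\le q$, are i.i.d. with an unknown law $F$.

**(E.2)** $\mathsf E|\xi_{11}|^{2r}<\infty$. If $r\ge1$, then $\mathsf E\,\xi_{11}=0$. If $r<1$, then $F$ is symmetric.

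Let $k(X)$ be the least number of linearly dependent rows of the $q\times d$ matrix $\Gamma X_{\rm ext}$. This is the *spark* of its rows, in the terminology of [6].

We have $1\le k(X)\le d+1$, and each set $\{X: k(X)\ge k\}$ is open. Since the rows of $\Gamma$ are independent, every $d\times d$ minor of $\Gamma X_{\rm ext}$ is a nonzero polynomial in $X$. Hence $k(X)=d+1$ for almost every $X$.

**Example 1.** If $\Gamma=I_p$, then $k(X)\ge2$ if and only if $X$ has no zero row.

**Example 2.** Consider the line $y=\beta_0+\beta_1x$, with $x$ and $y$ observed with errors $\sigma_1\xi_{i1}$ and $\sigma_2\xi_{i2}$, where $\sigma_1,\sigma_2>0$ are known. The constant regressor is free of error. Here $\Gamma X_{\rm ext}=(\sigma_1\beta_1,-\sigma_2)^\top$, so $k=2$ whenever $\beta_1\ne0$.

### 2.2. The estimator

Fix $r>0$ and an integer $k$ with $2\le k\le d+1$. Define $\gamma$ by (2), and put

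$$\alpha=\frac2{k\gamma}=\min\Big\{\frac4k,\,2r\Big\}\le2 .$$

For the construction and its analysis, we rescale $\Gamma$ and $F$ so that $\sqrt q\,\|\Gamma\|\le1$. Then

$$|z\Gamma t|\le\|t\|\max_j|z_j|,\qquad z\in\mathbb R^{1\times q},\ t\in\mathbb R^p. \tag{3}$$

For a sample $c_1,\dots,c_m$, put

$$\ell=\log m,\qquad \eta=\ell/\sqrt m,\qquad T=m^{2/\alpha},\qquad H=(m\ell^3)^{\gamma/2},$$

$$\hat\varphi(t)=\frac1m\sum_{i=1}^m\cos(c_it),\qquad \mathcal D=\Big\{t:\ \|t\|<1,\ \max_i|c_it|<T,\ \hat\varphi(t)>\tfrac12\Big\}.$$

A *contrast* is a functional $\nu[G]=\sum_l\omega_lG(t_l)$, given by finitely many *nodes* $t_l\in\mathbb R^p$ and weights $|\omega_l|\le1$. We call it *significant* if all its nodes lie in $\mathcal D$ and

$$\nu[-\log\hat\varphi]>\eta\,\hat\sigma(\nu)+\eta^2,\qquad\text{where}\quad \hat\sigma^2(\nu)=\frac1m\sum_{i=1}^m\Big(\sum_l\omega_l\frac{\cos(c_it_l)}{\hat\varphi(t_l)}\Big)^2 .$$

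Two families of contrasts are *attached* to each unit vector $w\in\mathbb R^p$.

**Type I.** For any $v\in\mathbb R^p$, set

$$\nu[G]=\sum_{j=1}^q\Big\{G\big((\Gamma v)_j\,w\big)-G\big((\Gamma w)_j\,v\big)\Big\}.$$

**Type II.** Let $I_2,\dots,I_N$ be all the subsets of $\{1,\dots,q\}$ of size $k-1$. Take any $u_1\in\mathbb Rw$, and any $u_2,\dots,u_N\in\mathbb R^p$ with $(\Gamma u_s)_j=0$ for $j\in I_s$. Set

$$\nu[G]=-(\Delta_{u_1}\cdots\Delta_{u_N}G)(0),\qquad \Delta_uG(t)=G(t)-\tfrac12G(t+u)-\tfrac12G(t-u).$$

The nodes are the points $\sum_s\epsilon_su_s$ with $\epsilon_s\in\{-1,0,1\}$.

The estimator is built in three stages.

*Stage 1.* Let $\mathcal S$ be the set of unit vectors $w$ such that $\max_i|c_iw|\le T$ and no contrast attached to $w$ is significant.

*Stage 2.* Call row $i$ *flagged* if, for every $z\in\mathbb R^{1\times q}$ with fewer than $k$ nonzero entries, some $w\in\mathcal S$ satisfies $|(c_i-z\Gamma)w|>(n+1)H$. Put

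$$\mathcal W=\{w\in\mathcal S:\ |c_iw|\le H\text{ for every flagged }i\}.$$

*Stage 3.* Given $m\ge4$ observations, keep the first $2^L$, where $L=\lfloor\log_2m\rfloor$.

* If $r<1$, let $\mathcal W^*$ be the set $\mathcal W$ computed from these rows.
* If $r\ge1$, label the rows by the vertices of the cube $\{0,1\}^L$. For each of the $L$ directions, the differences $c_i-c_{i'}$ along the edges in that direction form a sample of size $2^{L-1}$. Compute $\mathcal W$ from each of these samples. Let $\mathcal W^*$ consist of the vectors $w$ that belong to all $L$ sets and satisfy $|\bar cw|\le L2^{-L/2}$, where $\bar c$ is the mean of the $2^L$ rows.

Let $\widehat X$ be any matrix such that all unit vectors in the column space of $\widehat X_{\rm ext}$ belong to $\mathcal W^*$. If there is no such matrix, put $\widehat X=0$.

The pairs $(C,w)$ with $w\in\mathcal S$ form a closed set, and flagging is a Borel condition. Thus the admissible pairs $(C,X)$ form a Borel set with closed sections, and $\widehat X$ can be chosen as a Borel function of $C$ [12, Theorem 18.18]. Our results hold for every such choice.

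## 3. Earlier results on consistency

**Theorem 3.1** (Shklyar [16, 17]). *Let the rows $\tilde c_i$ be independent and centered, with a common covariance matrix $\Sigma$ and uniformly bounded moments of order $2r$. Let $\operatorname{rank}(\Sigma X^0_{\rm ext})=d$.*

1. *If $1\le r\le2$ and $\lambda_m/m^{1/r}\to\infty$, the TLS estimator is consistent.*
2. *It is strongly consistent if $1\le r\le2$ and $\sum_{m\ge m_0}\lambda_m^{-r}<\infty$, or if $r\ge2$ and $\sum_{m\ge m_0}(\sqrt m/\lambda_m)^r<\infty$.*

For $\lambda_m=m^s$, these conditions require $s>\max\{1/2,1/r\}$. We know of no published result with a smaller exponent under (E.1). The Gaussian barrier $\sqrt m$ is familiar from signal detection [10] and singular subspace estimation [4], and our proof of that part of the lower bound is the standard one.

Characteristic functions have long been used in errors-in-variables problems; see Neyman [14], Ben-Moshe [3], and Nghiem, Byrd, and Potgieter [15]. These authors do not need a common law of the error components. However, they assume i.i.d. regressors, so that $\lambda_m$ grows at least linearly, and they rely on non-normality or asymmetry of the regressors.

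Several of our tools also have predecessors. Type II contrasts adapt the differencing argument of the Darmois–Skitovich theorem, and type I contrasts are related to the theory of identically distributed linear forms; see [11] for both. Lemma 5.2 combines barycentric spanners [2] with peeling [1]. Hiding a signal in rare atoms is a common device in lower bounds for heavy tails; see, for example, [5]. Theorem 4.3 rests on the known fact that heavy-tailed Gram matrices are nearly diagonal [9].

## 4. Main results

**Theorem 4.1** (sufficient condition). *Let $r>0$ and $2\le k\le d+1$, and define $\gamma$ by (2). Assume* (E.1), (E.2), *$k(X_0)\ge k$, and*

$$\frac{\lambda_m}{m^\gamma(\log m)^{3\gamma+3}}\to\infty,\qquad m\to\infty. \tag{4}$$

*Then the estimator of Section 2.2 converges to $X_0$ almost surely.*

For $r\ge1$ one can take $k=2$. The estimator then does not depend on $r$, and (4) becomes $\lambda_m/(\sqrt m\,\log^{9/2}m)\to\infty$.

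**Theorem 4.2** (lower bound for all estimators). *Let $r>0$, let $\Gamma$ be as in* (E.1), *and let $k=k(X_0)\ge2$. Define $\gamma$ by (2). Then every neighborhood of $X_0$ contains a matrix $X_1\ne X_0$ with $k(X_1)=k$ for which the following holds. For some symmetric law $F$ satisfying* (E.2), *no estimator is consistent in probability at both $X_0$ and $X_1$ for all designs with*

$$\frac{\lambda_m(\log m)^{2+4/r}}{m^\gamma}\to\infty. \tag{5}$$

*This is true even if $F$, $X_0$, and $X_1$ are known.*

*If $\Gamma=I_p$ and $X_0$ has both a zero row and a nonzero row, the same conclusion holds with $k=1$, except that $X_1$ need not be close to $X_0$.*

**Theorem 4.3** (lower bound for TLS). *Let $\Gamma=I_p$, $1\le r<2$, and $0<s<1/r$. There is a symmetric law $F$ satisfying* (E.2) *for which the TLS estimator is inconsistent for every $X_0$ and every design with $\lambda_{\max}(A_0^\top A_0)=O(m^s)$.*

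Fix $\Gamma$ and $r$. Call $s$ *sufficient at $X_0$* if a single estimator is consistent for all parameters in some neighborhood of $X_0$, all errors satisfying (E.1)–(E.2), and all designs with $\lambda_m\ge m^s$ for large $m$. Since the sets $\{k(X)\ge k\}$ are open, Theorems 4.1 and 4.2 give the following result.

**Corollary 4.4.** *If $k(X_0)\ge2$, the infimum of the exponents sufficient at $X_0$ is $\max\{1/2,\,1/(k(X_0)r)\}$, for both weak and strong consistency. For almost every $X_0$, it equals $\max\{1/2,\,1/((d+1)r)\}$.*

Theorem 4.1 will follow from a finite-sample statement for symmetric errors. In that statement and in the proof of Theorem 4.1, constants may depend on $\Gamma,X_0,F,k,r$. This includes the constants implied by $\lesssim$, by $O(\cdot)$, and by "large $m$". They never depend on the design, on $m$, or on $w$.

**Proposition 4.5.** *Assume* (E.1) *with $F$ symmetric and $\mathsf E|\xi_{11}|^\alpha<\infty$, and let $k(X_0)\ge k\ge2$. For large $m$ and any design, the following hold with probability $1-O(\ell^{-3})$:*

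1. *$\mathcal W$ contains every unit vector of $V$;*
2. *$\|C_0w\|^2\lesssim\ell^2H^2$ for every $w\in\mathcal W$.*

*Proof.* We bound the residuals $c_i^0w$ in three ranges. Type I contrasts control those of size at most $1$, type II contrasts control those up to $H$, and Stage 2 controls the rest.

The probability that some $|\xi_{ij}|$ with $i\le m$ exceeds $T$ is $O(mT^{-\alpha})=O(1/m)$. We may therefore replace $\xi_{ij}$ by $\xi_{ij}\mathbf 1\{|\xi_{ij}|\le T\}$. The characteristic function $f$ of this variable is real, and $0\le1-f(x)\lesssim|x|^\alpha$. We have

$$\varphi(t):=\mathsf E\,\hat\varphi(t)=\psi(t)\prod_{j=1}^qf\big((\Gamma t)_j\big),\qquad \psi(t):=\frac1m\sum_{i=1}^m\cos(c_i^0t).$$

Note that $|\psi|\le1$, $\psi(0)=1$, and $\psi(t+v)=\psi(t)$ for $v\in V$.

Define the nonrandom set

$$\mathcal B=\{t:\ \|t\|\le1,\ \max_i|c_i^0t|\le2T\}.$$

By (3), $\mathcal D\subset\mathcal B$. For a contrast with fixed nodes, put

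$$\sigma^2(\nu)=\frac1m\sum_{i=1}^m\mathsf E\Big(\sum_l\omega_l\frac{\cos(c_it_l)}{\varphi(t_l)}\Big)^2 .$$

This is a nonrandom function of the nodes and weights. By Lemma 5.1, with probability at least $1-1/m$,

$$\sup_{\mathcal B}|\hat\varphi-\varphi|\le\eta,\qquad \big|\nu[\log\hat\varphi-\log\varphi]\big|\le\eta\hat\sigma(\nu)+\eta^2,\qquad \hat\sigma(\nu)\le\sigma(\nu)+\eta, \tag{6}$$

simultaneously for all contrasts of types I and II with nodes in $\mathcal D$. We work on this event. In particular, $\varphi\ge1/3$ on $\mathcal D$.

*1. The error law cancels.* Let $g$ be any function on $\mathbb R$. Contrasts of both types annihilate the function $t\mapsto\sum_jg((\Gamma t)_j)$. For type I, this is the identity

$$\sum_{j,j'}g\big((\Gamma v)_j(\Gamma w)_{j'}\big)=\sum_{j,j'}g\big((\Gamma w)_j(\Gamma v)_{j'}\big).$$

For type II, each $j$ lies in some $I_s$ because $k\ge2$, and $\Delta_{u_s}$ annihilates $g((\Gamma t)_j)$.

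Take $g=\log|f|$, defined arbitrarily at the zeros of $f$. It follows that

$$\nu[-\log\varphi]=\nu[-\log|\psi|]$$

whenever the nodes lie in $\mathcal D$.

Let $w\in V$ be a unit vector. For type I, the right-hand side equals $\sum_j\log|\psi((\Gamma w)_jv)|\le0$. For type II it vanishes, because $u_1\in V$. By (6), no contrast attached to $w$ is significant. Also $|c_iw|\le T$ by (3). Thus **$\mathcal S$ contains every unit vector of $V$.**

In Steps 2 and 3, fix an arbitrary $w\in\mathcal S$. By (6), every contrast attached to $w$ with nodes in $\mathcal D$ satisfies

$$\nu[-\log|\psi|]\le2\eta\,\sigma(\nu)+4\eta^2. \tag{7}$$

Put

$$\mu_i=c_i^0w,\qquad Q(h)=\sum_{i=1}^m\min(\mu_i^2,h^2).$$

By (3), $|\mu_i|\le2T$.

*2. A bound for $Q(1)$.* Choose a constant $\rho\in(0,1)$ such that $f(x)\ge0.9^{1/q}$ for $|x|\le\rho$. Then

$$v\in V,\quad |y|+\|v\|\le\rho,\quad \psi(yw)\ge0.9\quad\Longrightarrow\quad yw+v\in\mathcal D. \tag{8}$$

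Indeed, the point $t=yw+v$ lies in $\mathcal B$ and satisfies $\|t\|\le\rho$, $|c_it|\le\rho T$, and $\hat\varphi(t)\ge0.81-\eta>1/2$.

Since $k(X_0)\ge2$, we can fix a unit vector $v_0\in V$ with $\theta:=\max_j|(\Gamma v_0)_j|\in(0,1]$. Let $0\le x\le\rho\theta$, and suppose that $\psi(yw)\ge0.9$ for all $|y|\le x$.

Consider the type I contrast with $v=(x/\theta)v_0$. Its nodes lie in $\mathcal D$ by (8), and $\sigma(\nu)\le6q$. Since $\psi=1$ on $V$, inequality (7) gives

$$\sum_{j=1}^q-\log\psi\big((\Gamma v)_jw\big)\lesssim\eta .$$

All the terms are nonnegative, and one of them equals $-\log\psi(xw)$. Hence

$$1-\psi(xw)\lesssim\eta. \tag{9}$$

For large $m$, this implies $\psi(xw)\ge0.95$. The continuous even function $x\mapsto\psi(xw)$ equals $1$ at zero, so it cannot reach $0.9$ on $[0,\rho\theta]$. Thus (9) holds on this whole interval.

Average (9) over the interval, and use $1-(\sin y)/y\gtrsim\min(1,y^2)$. This gives

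$$Q(1)\lesssim m\eta=\ell\sqrt m. \tag{10}$$

*3. A bound for $Q(H)$.* Any $k-1$ rows of $\Gamma X^0_{\rm ext}$ are linearly independent. So for $s=2,\dots,N$ there is $v_s\in V$ with

$$\|v_s\|\lesssim1,\qquad (\Gamma(w+v_s))_j=0\quad\text{for }j\in I_s .$$

Consider the type II contrast with $u_1=xw$ and $u_s=x(w+v_s)$. Each node has the form $yw+v$ with $|y|\le Nx$, $v\in V$, and $\|v\|\lesssim x$. By (8) and (9), there is a constant $x_1\in(0,1]$ such that all nodes lie in $\mathcal D$ when $0<x\le x_1$. We choose $x_1$ so that $\|t\|\le\rho$ and $\psi(t)\ge0.9$ also hold at all nodes $t$.

Put

$$\tau(x)=\frac1m\sum_i\min(1,x^2\mu_i^2).$$

By (10), $\tau(x)\lesssim\eta$. At each node, $0\le1-\psi\lesssim\tau(x)$, and therefore $-\log\psi=1-\psi+O(\eta^2)$. Since $\Delta_u\cos(ct)=(1-\cos(cu))\cos(ct)$ and $c_i^0u_s=x\mu_i$ for every $s$, we obtain

$$\nu[-\log\psi]=\frac1m\sum_i\big(1-\cos(x\mu_i)\big)^N+O(\eta^2). \tag{11}$$

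Next we bound $\sigma(\nu)$. This is where the spark enters the exponent. At a node $t$,

$$\frac{\cos(c_it)}{\varphi(t)}=\operatorname{Re}\Big[\frac{e^{\mathbf ic_i^0t}}{\psi(t)}\prod_{j=1}^q\big(1+\zeta_{ij}(t)\big)\Big],\qquad \zeta_{ij}(t)=\frac{e^{\mathbf i\xi_{ij}(\Gamma t)_j}}{f((\Gamma t)_j)}-1 .$$

The product over $j$ is bounded, and the factor before it is $1+O(\min(1,|x\mu_i|)+\tau(x))$.

Expand the product as $\sum_J\prod_{j\in J}\zeta_{ij}(t)$, where $J$ runs over the subsets of $\{1,\dots,q\}$.

* If $|J|<k$, then $J\subset I_s$ for some $s$. The term is unchanged by a shift of $t$ along $u_s$, so $\nu$ annihilates it.
* If $|J|\ge k$, the term has second absolute moment $O(x^{k\alpha})$. Indeed, its factors are independent, and $\mathsf E|\zeta_{ij}(t)|^2=f((\Gamma t)_j)^{-2}-1\lesssim x^\alpha$.

Since $k\alpha=2/\gamma$, it follows that

$$\sigma^2(\nu)\lesssim x^{2/\gamma}+\tau(x). \tag{12}$$

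Combining (7), (11), and (12), we get

$$\sum_i\big(1-\cos(x\mu_i)\big)^N\lesssim\ell\sqrt m\,x^{1/\gamma}+\ell\sqrt{m\tau(x)}+\ell^2,\qquad 0<x\le x_1 .$$

Let $h\ge h_1:=1/x_1$, and average this inequality over $x\in(0,1/h]$. On that interval, $m\tau(x)\le Q(h)/h^2$. Each index with $|\mu_i|\ge h$ contributes at least

$$\inf_{y\ge1}\frac1y\int_0^y(1-\cos s)^N\,ds>0$$

to the averaged left-hand side. Therefore

$$\#\{i:|\mu_i|\ge h\}\lesssim\ell\sqrt m\,h^{-1/\gamma}+\frac{\ell\sqrt{Q(h)}}h+\ell^2. \tag{13}$$

Now insert (13) into the identity

$$Q(H)=Q(h_1)+\int_{h_1}^H2h\,\#\{i:|\mu_i|\ge h\}\,dh .$$

By (10), $Q(h_1)\le h_1^2Q(1)\lesssim\ell H^2$. Since $1/\gamma\le2$ and $H^{1/\gamma}\ge\sqrt m$, we also have

$$\sqrt m\int_1^Hh^{1-1/\gamma}\,dh\le\sqrt m\,H^{2-1/\gamma}\log H\lesssim\ell H^2 .$$

Thus $Q(H)\lesssim\ell^2H^2+\ell H\sqrt{Q(H)}$. Solving this inequality gives a nonrandom constant $K$ such that

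$$\sum_{i=1}^m\min\big((c_i^0w)^2,H^2\big)\le K\ell^2H^2\qquad\text{for all }w\in\mathcal S. \tag{14}$$

*4. Removing the truncation.* By (14), each $w\in\mathcal S$ has at most $K\ell^2$ indices with $|c_i^0w|\ge H$. Lemma 5.2 provides a **nonrandom** set $R$ of $O(\ell^2)$ indices such that

$$|c_i^0w|\le nH\qquad\text{for all }i\notin R\text{ and all }w\in\mathcal S. \tag{15}$$

We restrict to the event on which both of the following hold.

* Every row $\xi_i$ has fewer than $k$ entries exceeding $H$ in absolute value. This fails with probability $O(mH^{-k\alpha})=O(\ell^{-3})$.
* The rows $\xi_i$ with $i\in R$ have no such entries. This fails with probability $O(\ell^2H^{-\alpha})=O(\ell^{-3})$.

For $i\notin R$, let $z$ retain the entries of $\xi_i$ that exceed $H$ in absolute value, and let its other entries be zero. By (3) and (15), $|(c_i-z\Gamma)w|\le(n+1)H$ for all $w\in\mathcal S$. So all flagged rows lie in $R$. For such a row and a unit vector $v\in V$, we have $|c_iv|=|\xi_i\Gamma v|\le H$. Together with Step 1, this proves assertion 1.

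Now let $w\in\mathcal W$. We claim that $|c_i^0w|\lesssim H$ for every $i$. For $i\notin R$, this is (15). For a flagged row, $|c_i^0w|\le|c_iw|+|\xi_i\Gamma w|\le2H$.

It remains to treat an unflagged row $i\in R$. For some $z$ with fewer than $k$ nonzero entries,

$$|(c_i^0-z\Gamma)w'|\le(n+2)H\qquad\text{for all }w'\in\mathcal S .$$

Letting $w'$ run over the unit vectors of $V$ gives $\|z\Gamma X^0_{\rm ext}\|\lesssim H$. Since any $k-1$ rows of $\Gamma X^0_{\rm ext}$ are independent, $\|z\|\lesssim H$. Taking $w'=w$ now proves the claim.

The claim shows that $\|C_0w\|^2$ is at most a constant times the left-hand side of (14). This proves assertion 2. □

*Proof of Theorem 4.1.* In this proof, $A_0$ and $C_0$ consist of the first $2^L$ rows. We show that, with probability $1-O(L^{-2})$, the set $\mathcal W^*$ contains all unit vectors of $V$ and

$$\|C_0w\|^2\lesssim2^{\gamma L}L^{3\gamma+3}\qquad\text{for all }w\in\mathcal W^*. \tag{16}$$

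For $r<1$, this follows directly from Proposition 4.5.

Let $r\ge1$. Each of the $L$ samples of differences obeys model (1) and condition (E.1), with the same $X_0$ and $\Gamma$. Its error law is that of $\xi_{11}-\xi_{21}$, which is symmetric. So the conclusions of Proposition 4.5 hold for all $L$ samples with probability $1-O(L^{-2})$. By Chebyshev's inequality, the mean error row has norm at most $L2^{-L/2}$ with probability $1-O(L^{-2})$.

On these events, $\mathcal W^*$ contains the unit vectors of $V$. For $w\in\mathcal W^*$, the mean $\bar\mu$ of the numbers $\mu_i=c_i^0w$ satisfies $|\bar\mu|\le2L2^{-L/2}$. The Laplacian of the cube has spectral gap $2$, and hence

$$\sum_i\mu_i^2\le2^L\bar\mu^2+\frac12\sum_{\text{edges }\{i,i'\}}(\mu_i-\mu_{i'})^2\lesssim L^2+L\cdot L^2(2^LL^3)^\gamma .$$

This is (16).

By the Borel–Cantelli lemma, both properties hold almost surely for all large $L$. The first one shows that an admissible matrix exists, so (16) applies to the column space of $\widehat X_{\rm ext}$. Since $C_0\widehat X_{\rm ext}=A_0(\widehat X-X_0)$, we obtain

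$$\frac{\|\widehat X-X_0\|^2}{1+\|\widehat X\|^2}\lesssim\frac{2^{\gamma L}L^{3\gamma+3}}{\lambda_{2^L}} .$$

The right-hand side tends to zero by (4). As $\|\widehat X\|\le\|X_0\|+\|\widehat X-X_0\|$, it follows that $\widehat X\to X_0$. □

*Proof of Theorem 4.2.*

*1. The second parameter.* Choose $z^0\in\mathbb R^{1\times q}$ with exactly $k$ nonzero entries and $z^0\Gamma X^0_{\rm ext}=0$. Let $e_j$ denote the coordinate row vectors.

* If $k\ge2$, put $z^1=z^0+\epsilon e_j$, where $z^0_j\ne0$ and $\epsilon\neq0$ is small.
* If $k=1$, put $z^1=e_j$, where the $j$th row of $X_0$ is nonzero.

In both cases, $z^1$ has $k$ nonzero entries and $z^1\Gamma X^0_{\rm ext}\ne0$.

For $\kappa=0,1$, let $g^\kappa$ consist of the first $n$ entries of $z^\kappa\Gamma$. The vector $z^0\Gamma=(g^0,g^0X_0)$ is nonzero, so $g^0\ne0$. There is a column $y\in\mathbb R^n$ with $g^0y\ne0$ and $g^1y\ne0$. For $k\ge2$, take $y=(g^0)^\top$. For $k=1$, it suffices to note that $g^1\ne0$. Put

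$$X_1=X_0-\frac{y\,z^1\Gamma X^0_{\rm ext}}{g^1y}.$$

Then $X_1\ne X_0$ and $z^1\Gamma=(g^1,g^1X_1)$, so $k(X_1)\le k$. Moreover, $aX_1=aX_0$ whenever $ay=0$. If $k\ge2$, then $X_1\to X_0$ as $\epsilon\to0$, and so $k(X_1)=k$ for small $\epsilon$.

*2. The designs.* For odd $i$, let $a_i^0/i^\gamma$ run cyclically through a fixed basis of $\{a: ay=0\}$. If $n=1$, set these rows to zero. The odd observations then have the same law under $X_0$ and $X_1$.

For even $i$, under the parameter $X_\kappa$, put $a_i^0=s_ig^\kappa$, with scalars $s_i$ chosen below. Then

$$c_i=(\xi_i+s_iz^\kappa)\Gamma\qquad\text{for even }i .$$

The vector $g^\kappa$ completes the above basis to a basis of $\mathbb R^{1\times n}$. Hence, for large $m$,

$$\lambda_m\gtrsim\min\Big\{m^{2\gamma},\sum_{\text{even }i\le m}s_i^2\Big\}. \tag{17}$$

We shall draw $(s_i)$ at random, independently of the errors, so that every realization satisfies (5). Let $P_\kappa^m$ be the resulting law of the first $m$ observations. Let $P_*^m$ be their law when all $s_i=0$; it does not depend on $\kappa$. It suffices to arrange that

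$$\chi^2(P_\kappa^m\,\|\,P_*^m)\le\tfrac14\qquad\text{for all }m\text{ and }\kappa=0,1. \tag{18}$$

Indeed, (18) bounds the total variation distance between $P_0^m$ and $P_1^m$ by $1/2$. Suppose that an estimator were consistent at both parameters for every realization of the design. By bounded convergence, it would be consistent under both mixtures. The distance would then tend to $1$, a contradiction.

*3. The case $kr\ge2$.* Here $\gamma=1/2$. Take $F=N(0,1)$ and $s_i=\pm\delta\,i^{-1/4}/\log i$, with independent fair signs. By (17), $\lambda_m\gtrsim\sqrt m/\log^2m$, which implies (5).

The likelihood ratio of $\xi_i+s_iz^\kappa$ with respect to $\xi_i$ has second moment

$$\cosh\big(s_i^2\|z^\kappa\|^2\big)\le\exp\big(s_i^4\|z^\kappa\|^4/2\big).$$

Since $\sum_is_i^4\lesssim\delta^4$, condition (18) holds for small $\delta>0$.

*4. The case $kr<2$.* Here $\gamma=1/(kr)$. For integers $L\ge L_0\ge4$, put

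$$\pi_L=(L^22^{-L})^{1/k}\le1,\qquad h_L=(L^2\pi_L)^{-1/(2r)}.$$

Let $Y$ be the finite set of nonzero numbers of the form $\pm z_j^\kappa$. Define

$$\xi_{ij}=\sum_{L\ge L_0}\sum_{x\in Y}x\,h_L\,N_{ij}(L,x),$$

where the counts $N_{ij}(L,x)$ are independent Poisson variables with means $\pi_L$. The law $F$ of $\xi_{ij}$ is symmetric and compound Poisson. Its moment of order $2r$ is finite, because $\sum_L\pi_Lh_L^{2r}=\sum_LL^{-2}<\infty$.

For each $L\ge L_0$, independently choose one of the $2^{L-1}$ even indices in $(2^L,2^{L+1}]$, uniformly at random. Put $s_i=h_L$ at this index. All other $s_i$ are zero. Since

$$h_L^2=2^{\gamma L}L^{-2/r-2/(kr)},$$

inequality (17) gives $\lambda_m\gtrsim m^\gamma(\log m)^{-4/r}$. This implies (5).

Adding $h_Lz^\kappa$ to $\xi_i$ is the same as adding $1$ to each of the $k$ counts $N_{ij}(L,z_j^\kappa)$ with $z_j^\kappa\ne0$. So under all three laws the observations are the same function of the counts, and it suffices to compare the laws of the counts.

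If $Z$ is Poisson with mean $\pi$, the likelihood ratio of $Z+1$ with respect to $Z$ is $Z/\pi$. It has mean $1$ and second moment $1+1/\pi$. The likelihood ratio for the $L$th block of rows is therefore

$$2^{1-L}\sum_{\text{even }i\in(2^L,2^{L+1}]}\ \prod_{j:\,z_j^\kappa\ne0}\frac{N_{ij}(L,z_j^\kappa)}{\pi_L}.$$

The summands are independent, so its variance is at most $2^{1-L}(1+1/\pi_L)^k\le2^{k+1}L^{-2}$. The blocks are also independent. Hence

$$1+\chi^2(P_\kappa^m\,\|\,P_*^m)\le\exp\Big(2^{k+1}\sum_{L\ge L_0}L^{-2}\Big).$$

This gives (18) when $L_0$ is large. □

*Proof of Theorem 4.3.* Choose $\beta\in(2r,4)$ with $2/\beta>s$. Let $F$ be symmetric, with $\mathsf P(|\xi_{11}|>x)=x^{-\beta}$ for $x\ge1$. It satisfies (E.2) and has a finite variance $\sigma^2$.

We have $C_0^\top C_0=O(m^s)$. By Chebyshev's inequality, $C_0^\top\widetilde C=O_{\mathsf P}(m^{s/2})$, and the off-diagonal entries of $\widetilde C^\top\widetilde C$ are $O_{\mathsf P}(\sqrt m)$. All these terms are $o_{\mathsf P}(m^{2/\beta})$. The stable limit theorem, applied to the diagonal entries, gives

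$$m^{-2/\beta}\big(C^\top C-m\sigma^2I_p\big)\xrightarrow{d}\operatorname{diag}(Z_1,\dots,Z_p).$$

Here the $Z_j$ are i.i.d. nondegenerate stable variables of index $\beta/2$, so they are almost surely distinct.

Consider the eigenspace of $C^\top C$ for its $d$ smallest eigenvalues. By the continuous mapping theorem, it converges in law to a uniformly chosen $d$-dimensional coordinate subspace. Hence it does not converge in probability to $V$. Whenever the TLS estimate exists, this eigenspace is the column space of its extended matrix. So the TLS estimator is inconsistent. □

## 5. Auxiliary results

### 5.1. Concentration uniformly in the design

**Lemma 5.1.** *Assume* (E.1) *and (3), with symmetric $\xi_{ij}$ satisfying $|\xi_{ij}|\le T$. Fix $M$. For $m\ge m_0(p,\alpha,M)$ and any design, with probability at least $1-1/m$, inequalities (6) hold for all contrasts that have at most $M$ nodes, all of them in $\mathcal D$.*

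*Proof.* In this proof, constants depend only on $p$, $\alpha$, and $M$. Put $\delta=\sqrt{\ell/m}$, so that $\delta=o(\eta)$. Let $\mathcal G$ be the class of functions

$$g(c)=\sum_{l\le M}\beta_l\cos(ct_l),\qquad|\beta_l|\le3,\quad t_l\in\mathcal B .$$

Write $\widehat Pg=m^{-1}\sum_ig(c_i)$ and $Pg=\mathsf E\,\widehat Pg$.

The set $\mathcal B$ is the unit ball of a norm on $\mathbb R^p$. Whatever the design, it therefore has an $\epsilon$-net in that norm with at most $(3/\epsilon)^p$ points, for $0<\epsilon\le1$. If $t-t'\in\epsilon\mathcal B$, then $|c_i(t-t')|\le3\epsilon T$ for every possible value of $c_i$. Since $T$ is a power of $m$, there is a nonrandom subset of $\mathcal G$ of size $m^{O(1)}$ that approximates each $g\in\mathcal G$ within $1/m$ at all possible observations.

Apply Bernstein's inequality to $g$ and $g^2$ for each member of this subset. Both functions are bounded, and their average variances are $O(Pg^2)$. A union bound and the approximation show that, with probability at least $1-1/m$,

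$$|\widehat Pg-Pg|+|\widehat Pg^2-Pg^2|\lesssim\delta\sqrt{Pg^2}+\delta^2\qquad\text{for all }g\in\mathcal G. \tag{19}$$

Considering the cases $Pg^2\ge\delta^2$ and $Pg^2<\delta^2$ separately, we deduce that

$$\big|(\widehat Pg^2)^{1/2}-(Pg^2)^{1/2}\big|\lesssim\delta .$$

Inequality (19) also gives $\sup_{\mathcal B}|\hat\varphi-\varphi|\lesssim\delta$. Hence $\varphi\ge1/3$ on $\mathcal D$ for large $m$.

Given a contrast with nodes in $\mathcal D$, put $g(c)=\sum_l\omega_l\cos(ct_l)/\varphi(t_l)$. Then $g\in\mathcal G$ and $Pg^2=\sigma^2(\nu)$. Replacing $\varphi$ by $\hat\varphi$ changes $g$ uniformly by $O(\delta)$. Therefore $|\hat\sigma(\nu)-\sigma(\nu)|\lesssim\delta$.

Finally, Taylor's formula and (19) give

$$\big|\nu[\log\hat\varphi-\log\varphi]\big|\le|\widehat Pg-Pg|+O(\delta^2)\lesssim\delta\,\hat\sigma(\nu)+\delta^2 .$$

Since $\delta=o(\eta)$, all three inequalities in (6) follow for large $m$. □

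### 5.2. A small set of influential rows

**Lemma 5.2.** *Let the row vectors $x_1,\dots,x_m$ span a space of dimension at most $n$, and let $s\ge1$ be an integer. There is a set $R$ of at most $ns$ indices with the following property. For any column $w$ and any $H>0$, if fewer than $s$ indices satisfy $|x_iw|\ge H$, then $|x_iw|\le nH$ for all $i\notin R$.*

*Proof.* Among the vectors, choose a basis of their span with the largest volume, and let $R_1$ be its set of indices. By Cramer's rule, every $x_i$ is a combination of this basis with coefficients in $[-1,1]$.

Remove $R_1$ and repeat the construction with the remaining vectors. This yields disjoint sets $R_1,\dots,R_s$, where a set is empty if no nonzero vectors remain. Let $R$ be their union.

Suppose that fewer than $s$ indices satisfy $|x_iw|\ge H$. Then some $R_j$ contains none of them. Each $x_i$ with $i\notin R$ is a combination of the at most $n$ vectors indexed by $R_j$, with coefficients in $[-1,1]$. Hence $|x_iw|\le nH$. □

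## Concluding remarks

Under (E.1)–(E.2), and for parameters of spark $k\ge2$, the exponent $1/r$ of [16] can be replaced by $\max\{1/2,1/(kr)\}$ and by nothing smaller. The reason is that the errors need $k$ simultaneous outliers to imitate a large design point. The largest such coincidence among $m$ rows can have squared size about $m^{1/(kr)}$. The TLS estimator is already disturbed by single outliers, whose squared size can be about $m^{1/r}$.

Condition (E.1) is stronger than the assumptions of Theorem 3.1, so Theorem 4.1 complements that result and does not contain it. We have not determined the exact power of $\log m$ between (4) and (5), or the local exponent at parameters with $k(X_0)=1$. The estimator of Section 2.2 serves to establish the threshold, and we make no claim about its computational cost.
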